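# Exact Decay of Eigenvalues and Stationary Probabilities in Stick-Breaking Half-Weighted Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral estimation of metastable systems calls for priors under which few eigenvalues are far from zero. The stick-breaking half-weighted model (SB-HWM) of Wu (2014) is such a prior. For concentration parameter $\alpha$, its $n$-th eigenvalue $\lambda_n$ and $n$-th stationary probability $\pi_n$ are known to have mean magnitude $O((\alpha/(\alpha+1))^{n/3})$. However, this bound does not identify the true decay of either quantity. In this paper we prove, for all hyperparameters and each fixed $p>0$, that

$$\mathbb E|\lambda_n|^p\sim K_p\Big(\frac{\alpha}{\alpha+p}\Big)^n,\qquad \mathbb E\,\pi_n^p\sim K_p'\Big(\frac{\alpha}{\alpha+2p}\Big)^n,$$

and we give formulas for the constants. The same asymptotics, with other constants, hold for the posterior given any fixed finite observation sequence. We also find the almost sure decay rates, show that the prior probability of at least $n$ eigenvalues with modulus above a fixed level in $(0,1)$ is $n^{-(1+o(1))n}$, and determine the order of the spectral truncation error. For the non-sticky variant we determine the eigenvalue moments up to polynomial factors.

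## 1 INTRODUCTION

The slow dynamics of a reversible metastable process is governed by a few eigenvalues of its Markov propagator. Under suitable assumptions, a coarse-grained observation of the process behaves as a hidden Markov model (HMM) whose transition matrix $A$ carries these eigenvalues (Noé et al., 2013). If $\pi$ is the stationary distribution of $A$, the same eigenvalues belong to the symmetric half-weighted matrix

$$H=\operatorname{diag}(\pi)^{1/2}A\operatorname{diag}(\pi)^{-1/2}.\tag{1}$$

To handle an unknown number of slow components, Wu (2014) placed a stick-breaking prior on an infinite matrix $H$. The guarantee for this model, the SB-HWM, is Theorem 5 of that paper:

$$\mathbb E|\lambda_n|=O\Big(\Big(\frac{\alpha}{\alpha+1}\Big)^{n/3}\Big),\qquad \mathbb E\,\pi_n=O\Big(\Big(\frac{\alpha}{\alpha+1}\Big)^{n/3}\Big).\tag{2}$$

However, (2) comes with no lower bound and does not distinguish eigenvalues from stationary probabilities. Wu also left the error of the truncated model used for sampling to later work. To our knowledge, (2) has not been improved since.

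Other priors for reversible chains are constructed in (Diaconis and Rolles, 2006; Bacallado et al., 2013; Palla et al., 2014), and the spectra of large finite random reversible chains are studied in (Bordenave et al., 2010). These works concern different random matrices. Closest to our question is the theory of ranked Poisson–Dirichlet weights, whose moments and geometric decay are classical (Shepp and Lloyd, 1966; Kingman, 1975; Vershik and Shmidt, 1977; Griffiths, 1979). That theory describes a diagonal matrix. The SB-HWM matrix is full, may be indefinite, and is divided by a random spectral radius that can be arbitrarily small.

The aim of this paper is to replace (2) by asymptotic equalities. For first moments we prove

$$\mathbb E|\lambda_n|\sim K_1\Big(\frac{\alpha}{\alpha+1}\Big)^n,\qquad \mathbb E\,\pi_n\sim K_1'\Big(\frac{\alpha}{\alpha+2}\Big)^n,\qquad 0<K_1,K_1'<\infty.$$

Thus the exponent for eigenvalues is three times that in (2), and the stationary probabilities decay faster still. For $\alpha=1$, the base $2^{-1/3}\approx0.79$ becomes $1/2$ and $1/3$ respectively. The result extends to every positive moment and to posterior moments for fixed data.

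Section 2 recalls the model, and Section 3 introduces a change of measure on which the analysis rests. Section 4 states the main results. Section 5 treats the number of dominant eigenvalues, truncation and the non-sticky model. All proofs are in the supplementary material following the references.

## 2 BACKGROUND

### 2.1 STICK-BREAKING HALF-WEIGHTED MODELS

Take mutually independent variables

$$V_i\sim\mathrm{Beta}(1,\alpha),\qquad \gamma_{ij}\sim\mathrm{Gamma}(\alpha_\gamma,\beta_\gamma)\ \ (i\ge j),\qquad d_i\sim\mathrm{Gamma}(\alpha_d,\beta_d),$$

with arbitrary positive hyperparameters, and set $\gamma_{ji}=\gamma_{ij}$. Our $\alpha$ and $d_i$ are Wu's $\alpha_w$ and $w_i^d$. Put

$$R_n=\prod_{i\le n}(1-V_i),\qquad w_i=V_iR_{i-1},\qquad \xi_i=\gamma_{ii}d_i,\qquad x_i=\xi_iw_i .$$

Then $w\sim\mathrm{GEM}(\alpha)$ and $R_n=\sum_{i>n}w_i$. The SB-HWM is

$$\bar H=D+[\gamma_{ij}w_iw_j],\qquad D=\operatorname{diag}(x_1,x_2,\dots),\qquad H=\bar H/r,\tag{3}$$

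where $r$ is the spectral radius of $\bar H$ on $\ell^2$. We write $\gamma$ and $\xi$ for generic copies of $\gamma_{ij}$ and $\xi_i$, and $x_{[1]}\ge x_{[2]}\ge\cdots$ for the ranked $x_i$.

The entries of $\bar H$ are positive and almost surely summable. Hence $\bar H$ is compact, and by the Perron–Frobenius theorem $r=\|\bar H\|$ is a simple eigenvalue with a positive unit eigenvector $\psi$. The hidden chain has

$$a_{ij}=h_{ij}\psi_j/\psi_i,\qquad \pi_i=\psi_i^2.\tag{4}$$

The eigenvalues $\lambda_1=1,\lambda_2,\dots$ of $H$ are listed by decreasing modulus, with multiplicity. Observations take finitely many values, and the rows of the observation matrix $B=[b_{iy}]$ are i.i.d. Dirichlet, independent of $H$.

We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for the model with $\alpha$ replaced by $\theta$, and omit the subscript when $\theta=\alpha$. Finally, for $s>0$,

$$\rho_s=\mathbb E(1-V_1)^s=\frac{\alpha}{\alpha+s}.$$

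### 2.2 SINGULAR VALUES AND PERRON VECTORS

Let $\sigma_n(M)$ be the $n$-th largest singular value of a compact operator $M$, so that $|\lambda_n|=\sigma_n(\bar H)/r$. We use the following standard facts (Gohberg and Krein, 1969):

$$\sigma_{n+1}(M)=\min_{\operatorname{rank}F\le n}\|M-F\|,\qquad |\sigma_n(M)-\sigma_n(M')|\le\|M-M'\|,$$

$$\sigma_n(FMF')\le\|F\|\,\sigma_n(M)\,\|F'\|,\qquad \|M\|\le\|M\|_F\le\sum_{i,j}|M_{ij}|.$$

Since $r$ is simple and isolated, the Perron vector is continuous. Precisely, if compact symmetric matrices with nonnegative entries converge to $\bar H$ in norm, their nonnegative unit top eigenvectors converge to $\psi$ in $\ell^2$.

## 3 CHANGE-OF-MEASURE FRAMEWORK FOR SPECTRAL DECAY

We compare both $|\lambda_{n+1}|$ and $\psi_{n+1}$ with the remaining mass $R_n$. For $s>0$, let $\mathbb P^{n,s}$ be the law under which $V_1,\dots,V_n$ are $\mathrm{Beta}(1,\alpha+s)$ and all other variables are unchanged. Comparing densities gives

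$$\mathbb E[R_n^sF]=\rho_s^n\,\mathbb E^{n,s}[F]\qquad\text{for every }F\ge0.\tag{5}$$

For fixed $s$ we realize all these laws on one space. Take additional independent variables $V_i^*\sim\mathrm{Beta}(1,\alpha+s)$. A superscript $(n)$ marks quantities built from $V_1^*,\dots,V_n^*,V_{n+1},V_{n+2},\dots$, and a star marks those built from the whole sequence $(V_i^*)$. The same $\gamma_{ij}$ and $d_i$ are used throughout. The two constructions have laws $\mathbb P^{n,s}$ and $\mathbb P_{\alpha+s}$.

The first difficulty is that $r$ may be small. The $i$-th row of $\bar H$ has sum $w_iz_i$, where $z_i=\xi_i+\sum_j\gamma_{ij}w_j$. Define

$$Z_n=\frac1{R_n}\sum_{i>n}w_iz_i,\qquad m_n=\max\{R_n,x_1,\dots,x_n\}.$$

Minkowski's inequality, applied conditionally on $w$, gives under each of the laws above

$$\|z_i\|_{L^q},\ \|Z_n\|_{L^q}\le\|\xi\|_{L^q}+\|\gamma\|_{L^q}\qquad(q\ge1).\tag{6}$$

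**Lemma 1.** *(a) Let $\zeta_i$ be i.i.d. positive variables, independent of $w$, with a finite negative moment of some order. If $0<q<\theta$, then*

$$\sup_n\mathbb E_\theta\big[\max\{R_n,\zeta_1w_1,\dots,\zeta_nw_n\}^{-q}\big]<\infty.$$

*(b) For every $n$,*

$$\max\{|\lambda_{n+1}|,\psi_{n+1}\}\le\min\Big\{1,\frac{R_nZ_n}{r}\Big\}\le R_n\frac{1+Z_n}{m_n}.\tag{7}$$

*Moreover, $\sup_n\mathbb E^{n,s}[((1+Z_n)/m_n)^q]<\infty$ whenever $0<q<\alpha+s$.*

The range in (b) always contains exponents larger than $s$. The change of measure therefore supplies the uniform integrability we need, however small the hyperparameters are.

The second difficulty is that the off-diagonal entries are not negligible. The entry $\bar h_{1n}$ is proportional to $w_n$, just as $x_n$ is. Even a change in a fixed finite block can alter the asymptotics.

**Example 2.** Let $D=\operatorname{diag}(2^{-i})$, $T=e_1e_2^\intercal+e_2e_1^\intercal$ and $M=D^{1/2}(I+T)D^{1/2}$. Then $M$ differs from $D$ in only two entries. Its leading $2\times2$ block has eigenvalues $3/4$ and $0$, so $\sigma_n(M)/\sigma_n(D)=1/2$ for all $n\ge2$.

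Here $I+T$ is singular. We show next that this is the only obstruction, and that it has probability zero in the SB-HWM.

## 4 EXACT SPARSITY OF STICK-BREAKING HALF-WEIGHTED MODELS

### 4.1 COMPARISON WITH THE DIAGONAL

The model (3) factors as

$$\bar H=D^{1/2}(I+T)D^{1/2},\qquad T_{ij}=\gamma_{ij}\sqrt{\frac{w_iw_j}{\xi_i\xi_j}}.\tag{8}$$

For a fixed operator, the next lemma is a form of Krein's theorem on weak perturbations (Gohberg and Krein, 1969, Chapter V). Because the law in (5) changes with $n$, we need a version for varying operators, which we prove directly.

**Lemma 3.** *Let $D_n,D$ be compact diagonal operators on $\ell^2$ with positive diagonal entries, and let $T_n,T$ be compact and self-adjoint. Suppose that $D_n\to D$ and $T_n\to T$ in norm and that $I+T$ is invertible. Then, for every sequence $k_n\to\infty$,*

$$\frac{\sigma_{k_n}\big(D_n^{1/2}(I+T_n)D_n^{1/2}\big)}{\sigma_{k_n}(D_n)}\to1 .$$

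*Also, $D^{1/2}(I+T)D^{1/2}$ has finitely many negative eigenvalues.*

**Lemma 4.** *Under every $\mathbb P_\theta$, almost surely the operator $T$ in (8) is compact and $I+T$ is invertible. In the coupling of Section 3, almost surely $D^{(n)}\to D^*$, $T^{(n)}\to T^*$ and $\bar H^{(n)}\to\bar H^*$ in norm.*

### 4.2 PRIOR AND POSTERIOR MOMENTS

Let $C_{\mathrm E}$ be Euler's constant, and let $\gamma_1',\gamma_2',\dots$ be i.i.d. copies of $\gamma$, independent of the model. Set

$$c_0=\exp(\mathbb E\log\xi-C_{\mathrm E}),\qquad U=\sum_j\gamma_j'w_j\sqrt{\pi_j}.$$

Let $\mathcal H$ be the set of compact symmetric matrices with positive entries and norm one, equipped with the operator norm distance. The following is our main result.

**Theorem 5.** *Consider the SB-HWM (3) with arbitrary positive hyperparameters. Let $p>0$, and let $\Phi:\mathcal H\to(0,\infty)$ be bounded and continuous. Then*

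$$\lim_{n\to\infty}\frac{\mathbb E[\Phi(H)|\lambda_n|^p]}{\rho_p^n}=\frac{c_0^p\,\Gamma(\alpha)}{\Gamma(\alpha+p)}\;\mathbb E_{\alpha+p}\big[\Phi(H)r^{-p}\big],\tag{9}$$

$$\lim_{n\to\infty}\frac{\mathbb E[\Phi(H)\pi_n^p]}{\rho_{2p}^n}=\frac{\Gamma(1+2p)\Gamma(\alpha)}{\Gamma(\alpha+2p)}\;\mathbb E_{\alpha+2p}\big[\Phi(H)(U/r)^{2p}\big].\tag{10}$$

*Both limits are finite and positive.*

Taking $\Phi=1$ gives the constants $K_p$ and $K_p'$ of the abstract. For example, $K_1=(c_0/\alpha)\,\mathbb E_{\alpha+1}[1/r]$. Taking $\Phi$ to be a likelihood gives the posterior version.

**Corollary 6.** *Fix $p>0$ and a finite observation sequence $y=(y_0,\dots,y_N)$ of the stationary HMM. There are constants $K_p(y),K_p'(y)\in(0,\infty)$ such that, as $n\to\infty$,*

$$\mathbb E[|\lambda_n|^p\mid y]\sim K_p(y)\rho_p^n,\qquad \mathbb E[\pi_n^p\mid y]\sim K_p'(y)\rho_{2p}^n .$$

### 4.3 TYPICAL REALIZATIONS

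A single draw from the prior decays faster than the mean, since $e^{-s/\alpha}<\rho_s$.

**Theorem 7.** *For the SB-HWM (3), almost surely $\lambda_n>0$ for all large $n$, and*

$$\frac{r\lambda_n}{x_{[n]}}\to1,\qquad \lambda_n^{1/n}\to e^{-1/\alpha},\qquad \pi_n^{1/n}\to e^{-2/\alpha}.$$

*Moreover, $(\alpha\log|\lambda_n|+n)/\sqrt n$ converges in law to $\mathcal N(0,1)$. For fixed $k$, the ratios $\lambda_{n+j}/\lambda_{n+j-1}$, $1\le j\le k$, converge jointly in law to independent $\mathrm{Beta}(\alpha,1)$ variables.*

## 5 APPLICATIONS

We now apply the framework to three questions that arise when the model is used. Constants may depend on the hyperparameters and on the fixed $p$ or $\varepsilon$.

### 5.1 NUMBER OF DOMINANT EIGENVALUES

Let $N_\varepsilon=\#\{i:|\lambda_i|\ge\varepsilon\}$. The bound (2) gives a geometric bound on the tail of $N_\varepsilon$. On the logarithmic scale, the tail is in fact that of a Poisson distribution.

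**Theorem 8.** *For the SB-HWM (3) and fixed $\varepsilon\in(0,1)$, there is $C$ such that, for all large $n$,*

$$-n\log n-Cn\le\log\mathbb P(N_\varepsilon\ge n)\le-n\log n+Cn\log\log n .$$

### 5.2 TRUNCATION ERROR

Wu's sampler sets $V_L=1$, as in the truncated stick-breaking priors of Ishwaran and James (2001). Let $H_L$ be the resulting normalized matrix, built from the same remaining variables as $H$ and padded with zeros. Denote its eigenvalues by $\lambda_{i,L}$, again by decreasing modulus.

**Theorem 9.** *For each $p>0$ there are $c,C\in(0,\infty)$ such that, for all large $L$,*

$$c\rho_p^L\le\mathbb E\sup_i\big||\lambda_i|-|\lambda_{i,L}|\big|^p\le\mathbb E\|H-H_L\|^p\le C\rho_p^L .$$

*Every random operator $F$ of rank at most $L$ also satisfies $\mathbb E\|H-F\|^p\ge c\rho_p^L$.*

In this sense, truncation is optimal up to a constant factor among all rank-$L$ approximations.

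### 5.3 THE NON-STICKY MODEL

Wu (2014) reports an experiment in which the variant with $d_i\equiv0$ misses a dominant component. The next theorem shows that removing the sticky term changes the prior decay rate from $\rho_p$ to $\rho_{2p}$.

**Theorem 10.** *Let $d_i\equiv0$ in (3). For each $p>0$ there is $C$ such that, for all large $n$,*

$$n^{-C}\rho_{2p}^n\le\mathbb E|\lambda_n|^p\le n^{C}\rho_{2p}^n .$$

## 6 CONCLUSION

We have determined the leading asymptotics of all positive moments of the eigenvalues and stationary probabilities of the SB-HWM, under the prior and under the posterior for fixed data. The small eigenvalues follow the ranked sticky weights, and the random normalization enters the constants through an SB-HWM with larger concentration parameter. We have not determined the polynomial factor in Theorem 10, or the posterior behavior when the length of the data grows with the index.

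## SUPPLEMENTARY MATERIAL

The letters $c$ and $C$ denote positive constants that do not depend on $n$, and $\Rightarrow$ denotes convergence in law. Random operators take values in the separable Banach space of compact operators on $\ell^2$. Note that $\gamma$ and $\xi$ have all positive moments, and negative moments of every order below $\min\{\alpha_\gamma,\alpha_d\}$.

### A PROOF OF LEMMA 1

(a) Choose $b\in(0,1)$ with $\mathbb E_\theta(\zeta_1V_1)^{-b}<\infty$. Then choose $q'\in(q,\theta)$, $\delta\in(0,1)$ with $(1-\delta)q'>q$, and an integer $k$ with $k\delta b>q$.

Let $0<t<1$. Suppose that the maximum in (a) is less than $t$ and that $R_k\ge t^{1-\delta}$. Then $R_n<R_k$, so $n>k$. For every $j\le k$ we thus have $\zeta_jV_j=\zeta_jw_j/R_{j-1}<t^\delta$. By Markov's inequality, the probability that the maximum is less than $t$ is at most

$$\mathbb P_\theta(R_k<t^{1-\delta})+\mathbb P_\theta(\zeta_1V_1<t^\delta)^k\le\Big(\frac{\theta}{\theta-q'}\Big)^kt^{(1-\delta)q'}+Ct^{k\delta b}.$$

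Both exponents of $t$ exceed $q$ and the bound is uniform in $n$, which proves (a).

(b) Replacing the first $n$ rows of $\bar H$ by zeros is a change of rank at most $n$, and the remaining entries sum to $R_nZ_n$. Hence $r|\lambda_{n+1}|\le R_nZ_n$. Since every $\psi_j\le1$, we also have

$$r\psi_{n+1}=(\bar H\psi)_{n+1}\le w_{n+1}z_{n+1}\le R_nZ_n.$$

This gives the first inequality in (7). The second follows from $m_n\le\max\{R_n,r\}$, which holds because $r\ge\bar h_{jj}\ge x_j$ for all $j$.

The law of $m_n$ is the same under $\mathbb P^{n,s}$ and $\mathbb P_{\alpha+s}$. By (a), $1/m_n$ is therefore bounded in $L^{q'}(\mathbb P^{n,s})$ for every $q'<\alpha+s$. Take $q'>q$ and apply Hölder's inequality with (6). ∎

### B PROOF OF LEMMA 3

Fix $\varepsilon\in(0,1)$. For $t>0$ different from all diagonal entries of $D$, split the indices into the finite set $\{i:D_{ii}>t\}$ and its complement. Label the corresponding blocks 1 and 2, and put $J=I+T_{11}$.

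As $t\downarrow0$, compactness gives $\|T_{21}\|\to0$ and $\|T_{22}\|\to0$. Thus $J\oplus I\to I+T$ in norm, so $J$ is eventually invertible with uniformly bounded inverse. We may therefore fix $t$ such that $J$ is invertible and

$$\|T_{21}J^{-1}\|<\varepsilon,\qquad \|T_{22}-T_{21}J^{-1}T_{12}\|<\varepsilon.\tag{11}$$

Let $k$ be the size of block 1. For all large $n$, invertibility and (11) also hold for the blocks of $T_n$, and the diagonal entries of $D_n$ exceed $t$ exactly on block 1. From now on, block symbols refer to $D_n$ and $T_n$.

Block elimination gives

$$D_n^{1/2}(I+T_n)D_n^{1/2}=\Lambda\,(M_1\oplus M_2)\,\Lambda^\intercal,\qquad \Lambda=\begin{pmatrix}I&0\\ \Delta&I\end{pmatrix},\tag{12}$$

where

$$M_1=D_{11}^{1/2}JD_{11}^{1/2},\qquad M_2=D_{22}^{1/2}(I+T_{22}-T_{21}J^{-1}T_{12})D_{22}^{1/2},\qquad \Delta=D_{22}^{1/2}T_{21}J^{-1}D_{11}^{-1/2}.$$

Since $\|D_{22}\|\le t$ and $\|D_{11}^{-1}\|\le1/t$, we have $\|\Delta\|\le\varepsilon$ and hence $\|\Lambda^{\pm1}\|\le1+\varepsilon$. Also $(1-\varepsilon)D_{22}\le M_2\le(1+\varepsilon)D_{22}$ as quadratic forms. The min–max principle yields

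$$(1-\varepsilon)\sigma_{j+k}(D_n)\le\sigma_j(M_2)\le(1+\varepsilon)\sigma_{j+k}(D_n)\qquad(j\ge1).$$

Now $\sigma_{k_n}(D_n)\le\sigma_{k_n}(D)+\|D_n-D\|\to0$, whereas the $k\times k$ matrix $M_1$ converges to an invertible matrix. For large $n$, all $k$ singular values of $M_1$ therefore exceed $\sigma_{k_n-k}(M_2)$, and so

$$\sigma_{k_n}(M_1\oplus M_2)=\sigma_{k_n-k}(M_2).$$

By (12), the ratio in the lemma eventually lies between $(1-\varepsilon)(1+\varepsilon)^{-2}$ and $(1+\varepsilon)^3$. As $\varepsilon$ is arbitrary, it tends to 1.

Finally, apply (12) to $D$ and $T$ themselves. Since $M_2\ge0$, the quadratic form of $D^{1/2}(I+T)D^{1/2}$ is nonnegative on a subspace of codimension $k$. Hence there are at most $k$ negative eigenvalues. ∎

### C PROOF OF LEMMA 4

*Compactness and convergence.* Choose $b\in(0,1)$ with $\mathbb E\xi^{-2b}<\infty$. By Hölder's inequality, for all $i,j$,

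$$\mathbb E\big[\gamma_{ij}^b\xi_i^{-b/2}\xi_j^{-b/2}\big]\le(\mathbb E\gamma^{2b})^{1/2}(\mathbb E\xi^{-2b})^{1/2}.$$

Suppose the $V_i$ are independent $\mathrm{Beta}(1,\theta_i)$ variables with all $\theta_i\le\theta$. Since $w_i\le R_{i-1}$, the mean of $w_i^b$ is at most $\kappa^{2(i-1)}$, where $\kappa^2=\theta/(\theta+b)<1$. By independence and the Cauchy–Schwarz inequality, the mean of $T_{ij}^b$ is at most $C\kappa^{i+j}$. Subadditivity of $u\mapsto u^b$ shows that $\sum_{i,j}T_{ij}<\infty$ almost surely, so $T$ is compact.

In the coupling, these estimates hold uniformly with $\theta=\alpha+s$. The matrices marked $(n)$ agree with the starred ones on the leading $n\times n$ block. Summing over the other entries gives

$$\mathbb E\|T^{(n)}-T^*\|^b+\mathbb E\|D^{(n)}-D^*\|^b\le C\kappa^n .$$

This is summable, so both differences tend to zero almost surely. By (8), $\bar H^{(n)}\to\bar H^*$ as well.

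*Invertibility.* By the Fredholm alternative, it suffices to show that $\ker(I+T)=\{0\}$. We use a rank-one argument familiar from random Schrödinger operators (cf. Simon and Wolff, 1986).

Fix $i$ and condition on all variables except $d_i$. Let $Q$ multiply coordinate $i$ by $\sqrt{d_i}$ and leave the other coordinates unchanged. By (8),

$$Q(I+T)Q=M+d_ie_ie_i^\intercal,$$

where $M$ is self-adjoint and does not depend on $d_i$. If $(M+de_ie_i^\intercal)v=0$ and $(M+d'e_ie_i^\intercal)v'=0$, self-adjointness gives $(d-d')v_iv_i'=0$. So there is at most one value of $d_i$ for which $\ker(I+T)$ contains a vector with nonzero $i$-th coordinate. The law of $d_i$ has no atoms, so this event has probability zero. A union over $i$ completes the proof. ∎

### D PROOF OF THEOREM 5

**Step 1: moments of the ranked diagonal.** This step adapts the classical Poisson process computation (Shepp and Lloyd, 1966; Kingman, 1975) to weights with multiplicative marks.

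Let $\eta\sim\mathrm{Gamma}(\alpha,1)$ be independent of the model. The set $\{\eta w_i\}$ is a Poisson process on $(0,\infty)$ with intensity $\alpha u^{-1}e^{-u}\,du$ (Kingman, 1975; Pitman and Yor, 1997). By the marking and mapping theorems, $\{\eta x_i\}$ is a Poisson process whose mean number of points above $u$ is $\alpha\mu(u)$, where

$$\mu(u)=\mathbb E\,E_1(u/\xi),\qquad E_1(v)=\int_v^\infty e^{-t}\,\frac{dt}{t}.$$

The function $f(v)=E_1(v)+\log v$ has $f(0+)=-C_{\mathrm E}$ and $0<f'(v)<1/v$. Hence $-C_{\mathrm E}\le f(v)\le f(1)+\log^+v$. By dominated convergence,

$$\log u+\mu(u)=\mathbb Ef(u/\xi)+\mathbb E\log\xi$$

decreases to $\log c_0$ as $u\downarrow0$. The function $\mu$ is a continuous decreasing bijection of $(0,\infty)$. It follows that $g(t)=e^t\mu^{-1}(t)$ decreases to $c_0$ as $t\to\infty$.

The variables $S_n=\alpha\mu(\eta x_{[n]})$ are the arrival times of a unit-rate Poisson process, and

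$$\eta x_{[n]}=g(S_n/\alpha)\,e^{-S_n/\alpha}.\tag{13}$$

Take $p$-th moments, using the independence of $\eta$ and the gamma density of $S_n$:

$$\frac{\Gamma(\alpha+p)}{\Gamma(\alpha)}\,\mathbb Ex_{[n]}^p=\rho_p^n\;\mathbb E\,g\Big(\frac{S_n}{\alpha+p}\Big)^p .$$

The left side is finite for $n=1$, because $x_{[1]}\le Z_0$. Since $g$ is decreasing, dominated convergence gives

$$\lim_{n\to\infty}\rho_p^{-n}\,\mathbb Ex_{[n]}^p=\frac{c_0^p\,\Gamma(\alpha)}{\Gamma(\alpha+p)}.\tag{14}$$

**Step 2: asymptotic independence.** Use the coupling with $s=p$. For $0\le l\le n$, let $X_{n,l}$ be the $(l+1)$-th largest of the numbers $x_j^{(n)}/R_n^*$ with $j>n-l$. In particular,

$$X_{n,n}=x^{(n)}_{[n+1]}/R_n^*.$$

To find its limit, take independent variables $\hat V_j,\hat\xi_j$ for $j\in\mathbb Z$. Here $\hat\xi_j$ is a copy of $\xi$, and $\hat V_j$ is $\mathrm{Beta}(1,\alpha+p)$ for $j\le0$ and $\mathrm{Beta}(1,\alpha)$ for $j\ge1$. Define

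$$\hat R_0=1,\qquad \hat R_j=\hat R_{j-1}(1-\hat V_j),\qquad \hat x_j=\hat\xi_j\hat V_j\hat R_{j-1}\qquad(j\in\mathbb Z).$$

Almost surely $\log(\hat\xi_j\hat V_j)=o(|j|)$. By the strong law of large numbers, $\hat x_j\to0$ as $j\to+\infty$ and $\hat x_j\to\infty$ as $j\to-\infty$.

Let $X_l$ be the $(l+1)$-th largest of the $\hat x_j$ with $j>-l$. Passing from $l$ to $l+1$ adds one point and raises the rank by one. Hence $X_{l+1}\le X_l$, with equality whenever $\hat x_{-l}\ge X_0$. So $X_l$ is eventually equal to some $X\in(0,\infty)$.

By construction, $(X_{n,l})_{l\le n}$ has the law of $(X_l)_{l\le n}$. Take $l=\lfloor n/2\rfloor$. Then $X_{n,l}\Rightarrow X$ and $\mathbb P(X_{n,l}\ne X_{n,n})\to0$.

The variable $X_{n,l}$ involves only stick proportions and marks $\xi_j$ with index above $n-l$. It is therefore independent of the leading $(n-l)\times(n-l)$ block of $\bar H^*$. That block, padded with zeros, converges almost surely to $\bar H^*$, and so does $\bar H^{(n)}$ by Lemma 4. Consequently

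$$(X_{n,n},\bar H^{(n)})\Rightarrow(X,\bar H^*),\qquad X\text{ independent of }\bar H^*.\tag{15}$$

Since $X_{n,n}\le X_{n,0}\le Z_n^{(n)}$, the variables $X_{n,n}^p$ are uniformly integrable by (6). Equations (5) and (14) then give

$$\mathbb EX^p=\lim_{n\to\infty}\rho_p^{-n}\,\mathbb Ex_{[n+1]}^p=\rho_p\,\frac{c_0^p\,\Gamma(\alpha)}{\Gamma(\alpha+p)}.\tag{16}$$

**Step 3: eigenvalues.** By Lemmas 3 and 4, $\sigma_{n+1}(\bar H^{(n)})/x^{(n)}_{[n+1]}\to1$ almost surely. Together with (15), this gives

$$\Phi(H^{(n)})\Big(\frac{|\lambda_{n+1}^{(n)}|}{R_n^*}\Big)^p\Rightarrow\Phi(H^*)\Big(\frac{X}{r^*}\Big)^p .$$

The variables on the left are uniformly integrable, by Lemma 1(b) with $p<q<\alpha+p$. By (5), their means equal $\rho_p^{-n}\mathbb E[\Phi(H)|\lambda_{n+1}|^p]$. These means therefore converge to the finite positive number $\mathbb EX^p\cdot\mathbb E_{\alpha+p}[\Phi(H)r^{-p}]$. Substituting (16) proves (9).

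**Step 4: stationary probabilities.** Now use the coupling with $s=2p$. Row $n+1$ of the eigenvector equation reads

$$\frac{\psi_{n+1}^{(n)}}{R_n^*}=\frac{V_{n+1}}{r^{(n)}}\,\langle v^n,\psi^{(n)}\rangle,\qquad v_j^n=\gamma_{n+1,j}w_j^{(n)}+\xi_{n+1}1_{j=n+1}.$$

Let $\bar H^{[n]}$ be the leading $n\times n$ block of $\bar H^*$ and $\phi^n$ its positive unit Perron vector, both padded with zeros. By Section 2.2, both $\phi^n$ and $\psi^{(n)}$ converge almost surely to $\psi^*$ in $\ell^2$. The norms $\|v^n\|_{\ell^1}=z_{n+1}^{(n)}$ are tight by (6). Hence

$$\langle v^n,\psi^{(n)}\rangle-\sum_{j\le n}\gamma_{n+1,j}w_j^*\phi_j^n\to0\quad\text{in probability}.$$

The variables $V_{n+1}$ and $(\gamma_{n+1,j})_{j\le n}$ are independent of $(w^*,\bar H^{[n]})$. Without changing their joint law with $(w^*,\bar H^{[n]})$, we may replace them by fresh independent copies $V'\sim\mathrm{Beta}(1,\alpha)$ and $(\gamma_j')_{j\le n}$ that do not depend on $n$. The sum then converges almost surely to $U^*=\sum_j\gamma_j'w_j^*\psi_j^*$, because $\sum_j\gamma_j'w_j^*<\infty$. Since $\bar H^{[n]}$ and $\bar H^{(n)}$ both tend to $\bar H^*$, we obtain

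$$\Phi(H^{(n)})\Big(\frac{\psi_{n+1}^{(n)}}{R_n^*}\Big)^{2p}\Rightarrow\Phi(H^*)\Big(\frac{V'U^*}{r^*}\Big)^{2p}.$$

Lemma 1(b) with $2p<q<\alpha+2p$ gives uniform integrability. By (5),

$$\rho_{2p}^{-n}\,\mathbb E[\Phi(H)\pi_{n+1}^p]\to\mathbb E(V')^{2p}\cdot\mathbb E_{\alpha+2p}\big[\Phi(H)(U/r)^{2p}\big]\in(0,\infty).$$

Finally, $\mathbb E(V')^{2p}=\rho_{2p}\,\Gamma(1+2p)\Gamma(\alpha)/\Gamma(\alpha+2p)$, which proves (10). ∎

### E PROOFS OF COROLLARY 6 AND THEOREM 7

*Corollary 6.* By (4), a stationary hidden path $i_0,\dots,i_N$ has probability $\psi_{i_0}h_{i_0i_1}\cdots h_{i_{N-1}i_N}\psi_{i_N}$. With $O_u=\operatorname{diag}(b_{1u},b_{2u},\dots)$, the likelihood is therefore

$$\mathbb P(y\mid H,B)=\langle\psi,O_{y_0}HO_{y_1}\cdots HO_{y_N}\psi\rangle .$$

For almost every $B$, this lies in $(0,1]$ and is continuous in $H\in\mathcal H$. Its average $\Phi(H)$ over $B$ has the same two properties, by dominated convergence. Bayes' formula gives $\mathbb E[F(H)\mid y]=\mathbb E[\Phi(H)F(H)]/\mathbb E\Phi(H)$, and Theorem 5 applies. ∎

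*Theorem 7.* Apply Lemma 3 with constant sequences, using Lemma 4. This gives $r|\lambda_n|/x_{[n]}\to1$ and finitely many negative eigenvalues, almost surely. By (13),

$$\log|\lambda_n|=-\frac{S_n}{\alpha}+\log\frac{c_0}{\eta r}+o(1)\quad\text{almost surely}.$$

The increments of $S_n$ are i.i.d. standard exponential, and $e^{-S_1/\alpha}\sim\mathrm{Beta}(\alpha,1)$. This proves the statement about ratios. The strong law and the central limit theorem for $S_n$ give the other statements about $\lambda_n$.

For $\pi_n$, the eigenvector equation gives

$$\gamma_{n1}w_1\psi_1\,w_n\le r\psi_n\le z_nw_n .$$

By the Borel–Cantelli lemma and (6), each of $|\log\gamma_{n1}|$, $|\log V_n|$ and $\log^+z_n$ is $o(n)$ almost surely. Also $n^{-1}\log R_n\to-1/\alpha$. Hence $n^{-1}\log\psi_n\to-1/\alpha$, and $\pi_n=\psi_n^2$ gives the claim. ∎

### F PROOF OF THEOREM 8

*Upper bound.* Put $k=\lceil n/\log n\rceil$ and $t=(\log n)^3$. We first exclude two events.

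The $L^q$ norm of a gamma variable is $O(q)$, so (6) gives $\|Z_n\|_{L^n}\le Cn^2$. Thus

$$\mathbb P(Z_n>n^4)\le(C/n^2)^n .$$

Next, $\log(R_k/R_n)$ is a sum of $n-k$ independent exponential variables of rate $\alpha$. Thus

$$\mathbb P\big(\log(R_k/R_n)\le t\big)\le\frac{(\alpha t)^{n-k}}{(n-k)!}=\exp\big(-n\log n+O(n\log\log n)\big).$$

Suppose that neither event occurs and that $|\lambda_{n+1}|\ge\varepsilon$. By (7), $x_j\le r\le n^4R_n/\varepsilon$ for all $j$. For every $j\le k$ this implies

$$\xi_jV_j=x_j/R_{j-1}\le n^4e^{-t}/\varepsilon .$$

The variables $\xi_jV_j$ are i.i.d. with a finite negative moment of some order $b>0$. So this last event has probability at most $(Cn^{4b}e^{-bt})^k\le e^{-cn(\log n)^2}$ for large $n$. Adding the three bounds and shifting $n$ by one proves the upper bound.

*Lower bound.* Let $\mathcal W$ be the event that $nw_j\in[1/2,3/2]$ for all $j\le n$ and $nR_n\in[1/2,1]$. The density of $(w_1,\dots,w_n)$ is

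$$\frac{\alpha^nR_n^{\alpha-1}}{R_1\cdots R_{n-1}},$$

which is at least $\alpha^n(2n)^{-\alpha}$ on $\mathcal W$. The volume of $\mathcal W$ is $n^{-n}$ times the probability that a sum of $n$ independent uniform variables on $[1/2,3/2]$ lies in $[n-1,n-1/2]$. By the local limit theorem for densities, this probability is at least $cn^{-1/2}$ for large $n$. Hence $\mathbb P(\mathcal W)\ge e^{-Cn}n^{-n}$.

For a constant $K\ge1$ to be chosen, let $\mathcal D$ be the event that $\gamma_{jj}\in[1,2]$ and $nx_j\in[K,K+1]$ for all $j\le n$. Given $w\in\mathcal W$ and $\gamma_{jj}\in[1,2]$, the second condition asks $d_j$ to lie in an interval of length at least $1/3$ inside $[K/3,2K+2]$. So $\mathbb P(\mathcal D\mid w)\ge c_K^n$ on $\mathcal W$, for some $c_K>0$.

Let $F=\bar H-\operatorname{diag}(x_1,\dots,x_n,0,0,\dots)$. Then

$$\|F\|\le\Big(\sum_{i,j}\gamma_{ij}^2w_i^2w_j^2\Big)^{1/2}+\sum_{j>n}\xi_jw_j .$$

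Condition on $w\in\mathcal W$ and on $\mathcal D$. Every $\gamma_{ij}^2$ has conditional mean at most $\max\{4,\mathbb E\gamma^2\}$, and the laws of the $\xi_j$ with $j>n$ are unchanged. Moreover, $\sum_jw_j^2\le\max_jw_j\le3/(2n)$ and $R_n\le1/n$. So the conditional mean of $\|F\|$ is at most $C_1/n$, where $C_1$ does not depend on $K$.

With conditional probability at least $1/2$, we thus have $\|F\|\le2C_1/n$. In that case

$$|\lambda_n|=\frac{\sigma_n(\bar H)}{\sigma_1(\bar H)}\ge\frac{K-2C_1}{K+1+2C_1},$$

which is at least $\varepsilon$ once $K$ is fixed large enough. Therefore $\mathbb P(N_\varepsilon\ge n)\ge\frac12c_K^ne^{-Cn}n^{-n}$. ∎

### G PROOF OF THEOREM 9

Since $H_L$ has rank at most $L$, the supremum in the theorem is at least $|\lambda_{L+1}|$. Likewise, $\|H-F\|\ge|\lambda_{L+1}|$ whenever $F$ has rank at most $L$. Theorem 5 gives both lower bounds. The middle inequality follows from Section 2.2.

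For the upper bound, put $n=L-1$. The truncated weights are $w'=(w_1,\dots,w_n,R_n,0,\dots)$. The unnormalized truncated matrix $\bar H_L$ agrees with $\bar H$ on the leading $n\times n$ block. Its $L$-th row has sum $R_nz'$, where $z'=\xi_L+\sum_j\gamma_{Lj}w_j'$ also satisfies (6). Summing the entries outside the common block gives

$$\|\bar H-\bar H_L\|\le2R_n(Z_n+z').$$

Since $m_n\le\max\{R_n,r\}$,

$$\|H-H_L\|\le\min\Big\{2,\frac{2\|\bar H-\bar H_L\|}{r}\Big\}\le4R_n\,\frac{1+Z_n+z'}{m_n}.$$

As in Lemma 1(b), the last fraction has bounded $p$-th moments under $\mathbb P^{n,p}$. Applying (5) with $s=p$ completes the proof. ∎

### H PROOF OF THEOREM 10

We use the generalized Minami estimate of Combes et al. (2009, Corollary 2.4). Add to a fixed symmetric $n\times n$ matrix a diagonal of i.i.d. variables with an atomless law $\nu$. Then the probability of at least $k$ eigenvalues in a given interval of length $t$ is at most $(nQ_\nu(t))^k/k!$. Here $Q_\nu(t)=t\|f\|_\infty$ if $\nu$ has a bounded density $f$, and $Q_\nu(t)=8\sup_u\nu([u,u+t])$ otherwise.

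For the law of $\gamma$ we have $Q_\nu(t)\le Ct^a$, with $a=\min\{1,\alpha_\gamma\}$. Let $G_n=[\gamma_{ij}]_{i,j\le n}$, and let $\tau_k$ be its $k$-th smallest singular value. Conditioning on the off-diagonal entries gives

$$\mathbb P(\tau_k\le t)\le(Cnt^a)^k\qquad(t>0).\tag{17}$$

This also holds under $\mathbb P^{n,2p}$, which does not change the $\gamma_{ij}$.

*Lower bound.* Restricting $\bar H=[\gamma_{ij}w_iw_j]$ to its leading block gives

$$\sigma_n(\bar H)\ge\tau_1\min_{j\le n}w_j^2\ge\tau_1R_n^2\min_{j\le n}V_j^2 .$$

Under $\mathbb P^{n,2p}$, each of the events $\{\tau_1\ge n^{-2/a}\}$, $\{\min_{j\le n}V_j\ge n^{-2}\}$ and $\{r\le n\}$ has probability $1-O(1/n)$. This follows from (17), a union bound, and $\mathbb E^{n,2p}r\le\mathbb E\gamma$, respectively. By (5), for large $n$,

$$\mathbb E|\lambda_n|^p\ge\tfrac12\,n^{-p(5+2/a)}\rho_{2p}^n .$$

*Upper bound.* Fix $q\in(p,p+\alpha/2)$, then $q'\ge1$ with $1/q+1/q'\le1/p$, and then an integer $k$ with $ak>q'$. For $n\ge k$, integrating (17) gives $\mathbb E\tau_k^{-q'}\le Cn^k$.

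In the spectral decomposition of $G_n$, replace the $k-1$ eigenvalues of smallest modulus by $\tau_k$, and call the result $\tilde G$. Then $G_n-\tilde G$ has rank at most $k-1$, and $\|\tilde G^{-1}\|=1/\tau_k$.

For $i\le n$ let $g_i$ be the $i$-th column of $\tilde G$, and for $i>n$ let $g_i=(\gamma_{ij})_{j\le n}$. The infinite matrix $[w_iw_j\,g_i^\intercal\tilde G^{-1}g_j]$ has rank at most $n$. It agrees with $\bar H$ when exactly one index exceeds $n$, and on the leading block it differs from $\bar H$ by a matrix of rank at most $k-1$. Removing an operator of rank at most $n+k-1$ from $\bar H$ therefore leaves only entries with $i,j>n$, and

$$\sigma_{n+k}(\bar H)\le\sum_{i,j>n}w_iw_j\Big(\gamma_{ij}+\frac{\|g_i\|\,\|g_j\|}{\tau_k}\Big)=:R_n^2Y_n .$$

The vectors $g_i$ with $i>n$ are independent of $G_n$. Minkowski's inequality, conditionally on $w$, gives under $\mathbb P^{n,2p}$

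$$\|Y_n\|_{L^{q'}}\le\|\gamma\|_{L^{q'}}+n\,\|\gamma\|_{L^{2q'}}^2\,\|\tau_k^{-1}\|_{L^{q'}}\le Cn^{1+k/q'}.$$

Put $\tilde m_n=\max\{R_n,\sqrt{\gamma_{11}}\,w_1,\dots,\sqrt{\gamma_{nn}}\,w_n\}$. Since $r\ge\gamma_{jj}w_j^2$ for all $j$ and $|\lambda_{n+k}|\le1$,

$$|\lambda_{n+k}|\le R_n^2\,\frac{1+Y_n}{\tilde m_n^2}.$$

Because $2q<\alpha+2p$, Lemma 1(a) bounds $\mathbb E^{n,2p}[\tilde m_n^{-2q}]$ uniformly in $n$. Equation (5) and Hölder's inequality now give

$$\mathbb E|\lambda_{n+k}|^p\le Cn^{p(1+k/q')}\rho_{2p}^n .$$

As $k$ is fixed, this proves the upper bound. ∎
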